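# Gaussian Noise Is Not the Worst Case in Endogenous Kullback–Leibler Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributionally robust LQG control with independent zero-mean noise, a Kullback–Leibler (KL) ball of fixed radius can be replaced by the Gaussian laws it contains. We ask whether this remains true when the radius grows with the state. We consider stable discrete-time linear systems of dimension $n$ and an adversary who sees the state and chooses the conditional noise law, including its mean. The mean-square stability margin against Gaussian laws can exceed the margin against all laws by a factor of order $n/\log^{3/2}n$, and never by more than order $n$. Mixtures of two Gaussians suffice to make the state almost surely unbounded. We also show that the Gaussian set can be polynomially more destabilizing than the norm-bounded uncertainty that motivates it, and that Lagrangian relaxation can underestimate the margin by a factor of order $n$. Gaussian laws do attain the margin if the noise is centered, or if the constraint holds only in expectation.

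## I. Introduction

The Linear Quadratic Gaussian (LQG) controller has no guaranteed stability margins [2]. Distributionally robust LQG (DR-LQG) hedges against model error by optimizing against all noise laws in an ambiguity set. Fochesato, Falconi, Zorzi, Ferrante and Lygeros [1] place a KL ball around the nominal Gaussian at each time step. For independent zero-mean noise, they prove that the worst-case law is Gaussian.

To capture errors in the system matrices, [1, Sec. VI] introduces *endogenous* sets of radius $\rho+\frac12|z_t|^2$, where $z_t$ is linear in the state and input. These sets are motivated by a linear fractional transformation (LFT) model, contain only Gaussian laws, and are handled with deterministic Lagrange multipliers. The analysis of the fixed-radius case is stated to carry over.

We ask whether its main conclusion does. *Is a system that withstands every Gaussian law in an endogenous ball safe against the whole ball, at least after shrinking the ball by a constant factor?*

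The answer is no. We scale $z_t$ by a gain $\kappa$ and compare the largest gains at which the mean-square state stays bounded on average. We construct systems of dimension $n$ that withstand all Gaussian laws up to a gain of order $1/\sqrt{\log n}$, but diverge under Gaussian mixtures at a gain of order $(\log n)/n$. This gap is the largest possible up to logarithmic factors. The same family separates the Gaussian set from the LFT model, and the full ball from its Lagrangian relaxation.

*Literature review.* Gaussian worst cases for fixed ambiguity sets are established in [1], [3] and [4], the last for a broad class of divergences under a second-moment orthogonality condition. Uncertain means can destroy Nash equilibria [5] and the optimality of affine policies [6]. In these works the radius does not depend on the state.

State-dependent entropy budgets go back to [7], [8]. There the constraint is imposed in expectation, which leads to small-gain conditions. The closest work to ours is [9], which imposes the constraint at each state and allows non-Gaussian laws; we return to it in Section VI. For independent multiplicative noise, mean-square stability is decided by an $\mathcal H_2$ condition that does not see the shape of the law [10].

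For deterministic time-varying gains, Megretski asked how conservative the small-gain test is. The matrix version of his question has an unbounded gap [11], [12]. Our example shares its circulant structure with these works. It also uses the fact that averaging dynamics can be stable without a quadratic Lyapunov function [13]. The new ingredient is an adversary that stores energy with the mean of the noise and amplifies it with the tails. We know of no earlier separation between Gaussian and general laws in a conditional KL ball.

*Outline.* Sections II and III give the background and define four stability margins. Section IV compares them, Section V describes the construction, and Section VI draws the consequences for DR-LQG. Section VII concludes. The proofs are in the appendices.

## II. Preliminaries

*Notation.* $|\cdot|$ is the Euclidean norm and $e_1$ the first coordinate vector. For a process $f$, let $\|f\|_T^2=\sum_{t<T}\mathbb E|f_t|^2$. The letters $c,C$ denote positive absolute constants. Constants in $O(1)$ and $O(\sqrt T)$ may depend on the problem data, but not on $T$ or on the adversary.

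*Relative entropy.* Write $R(\mathbb P)$ for the KL divergence of $\mathbb P$ from $\mathcal N(0,I_n)$. We use two standard facts. The first follows from the Donsker–Varadhan inequality, the second from convexity of $R$.

**Lemma 1.**

i. If $\xi\sim\mathbb P$ and $0<\theta<1$, then $|\mathbb E\xi|^2\le2R(\mathbb P)$ and $\theta\,\mathbb E|\xi|^2\le2R(\mathbb P)-n\log(1-\theta)$.

ii. If $\mathbb P$ is the law of $m+\nu$, with $\nu\sim\mathcal N(0,I)$ independent of $m$, then $R(\mathbb P)\le\frac12\mathbb E|m|^2$.

## III. Problem setup

We first study a fixed loop,
$$x_{t+1}=Ax_t+D\xi_t,\qquad z_t=Ex_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $A$ is Schur stable, $D$ is invertible and $E\ne0$. Nominally $\xi_t\sim\mathcal N(0,I)$, so the nominal noise covariance is $DD^\top\succ0$. The initial state is Gaussian, possibly deterministic.

An *adversary* consists of a filtration $(\mathcal F_t)$ to which $x_t$ is adapted, together with the conditional laws $\mathbb P_t$ of $\xi_t$ given $\mathcal F_t$. It sees the state, as it must in order to represent a perturbation $\Delta A\,x_t$, and it may randomize. Fix $\rho\ge0$. The endogenous constraint with gain $\kappa$ is
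$$R(\mathbb P_t)\le\rho+\tfrac12\kappa^2|z_t|^2 .\tag{2}$$
We consider four classes of adversaries.

- **LFT:** $\mathbb P_t=\mathcal N(\Delta_tz_t,I)$, with $\Delta_t$ an $\mathcal F_t$-measurable matrix and $\|\Delta_t\|\le\kappa$.
- **G:** $\mathbb P_t$ is Gaussian and (2) holds almost surely. This is the set of [1].
- **KL:** (2) holds almost surely.
- **AV:** (2) holds in expectation for each $t$.

System (1) is *stable* against a class if $\|x\|_T=O(\sqrt T)$ uniformly over that class. The *margin* of the class is the supremum of the gains at which (1) is stable. The classes are nested, so
$$\kappa_{\rm AV}\le\kappa_{\rm KL}\le\kappa_{\rm G}\le\kappa_{\rm LFT}.\tag{3}$$

## IV. Theoretical analysis of the margins

### A. Two cases in which Gaussian laws suffice

Let $G(\zeta)=E(\zeta I-A)^{-1}D$. The next two results are versions of the classical criteria in [8] and [10].

**Proposition 2.** $\kappa_{\rm AV}=1/\|G\|_\infty$. At every larger gain, an AV adversary with Gaussian conditional laws makes $\mathbb E|x_t|^2$ grow exponentially.

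**Proposition 3.** Let $P=\sum_{k\ge0}(A^\top)^kE^\top EA^k$. If the laws $\mathbb P_t$ must have zero mean, then the classes G and KL both have margin $\lambda_{\max}(D^\top PD)^{-1/2}$.

### B. Separation of the margins

With a pointwise constraint and a free mean, each inequality in (3) can be strict by an unbounded factor. This is our main result.

**Theorem 4.** Let $n$ be sufficiently large and $N=4\lfloor(n-1)/4\rfloor$. There are three systems (1) of dimension $n$, with scalar $z_t$, that have the following properties for every $\rho\ge0$ and every Gaussian $x_0$.

i. The first has
$$\kappa_{\rm G}\ge\frac{c}{\sqrt{\log n}},\qquad \kappa_{\rm KL}\le\frac{20\log N}{N}.$$
At gain $20(\log N)/N$, a KL adversary whose conditional laws are mixtures of at most two Gaussians achieves $\limsup_t t^{-1}\log|x_t|>0$ almost surely.

ii. The second has $\kappa_{\rm LFT}\ge1$ and $\kappa_{\rm G}\le4N^{-1/7}$.

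iii. The third has $\kappa_{\rm KL}\ge1$ and $\kappa_{\rm AV}\le6/N$.

### C. Size of the gap

To see that the separations in i and iii cannot be much larger, we need a deterministic estimate on the small-gain test. We use it only for this purpose and claim no priority for it.

**Proposition 5.** Every system (1) satisfies $\kappa_{\rm LFT}\le Cn/\|G\|_\infty$.

Combining this with (3), Proposition 2 and Theorem 4 gives, for large $n$,
$$\frac{cn}{\log^{3/2}n}\le\sup\frac{\kappa_{\rm G}}{\kappa_{\rm KL}}\le Cn,\qquad cn\le\sup\frac{\kappa_{\rm KL}}{\kappa_{\rm AV}}\le Cn,$$
where the suprema range over systems of dimension $n$.

## V. A delay line that stores energy

Write $N=4\ell$ and take $0<h\le\frac14$ and $0<a<1$. For $x=(x^1,\dots,x^n)$ define
$$\begin{aligned}(Ax)^1&=a\big[hx^{N-1}+(1-2h)x^N+hx^{N+1}\big],\qquad (Ax)^i=x^{i-1}\ \ (i\ge2),\\ Ex&=ah\,(x^{N-1}-x^{N+1}).\end{aligned}\tag{4}$$
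Set
$$\Gamma=\frac{2hn}{1-a},\qquad \varepsilon=\frac1{8(1+\Gamma)},\qquad D={\rm diag}(1,\varepsilon,\dots,\varepsilon).$$

Let $A(d)=A+d\,e_1E$. For $|d|\le1$, the first row of $A(d)$ is $a$ times a probability vector. After $n$ steps every coordinate has been replaced, so in the norm induced by $\ell_\infty$,
$$\|A(d_k)\cdots A(d_1)\|\le a^{\lfloor k/n\rfloor}\quad\text{whenever all }|d_i|\le1.\tag{5}$$
In particular $A$ is Schur stable. The bound (5) yields three stability results.

**Lemma 6.** For system (4):

i. $\kappa_{\rm LFT}\ge1$;

ii. $\kappa_{\rm G}\ge\big(24\lceil\log_2(2+2\Gamma)\rceil\big)^{-1/2}$;

iii. $\kappa_{\rm KL}\ge1$ if $16h(1+\Gamma)^3\le1$.

System (4) describes diffusion on a ring of $N$ sites, with one sweep of the ring every $N$ steps, and $d$ acts as a drift. A small drift can trap an impulse for an exponentially long time. For $0<\kappa<1$, define the $2\ell$-periodic schedule
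$$d(0)=d(\ell)=0,\qquad d(i)=-\kappa\ \ (0<i<\ell),\qquad d(i)=\kappa\ \ (\ell<i<2\ell).$$

**Lemma 7.** Let $h=\frac14$ and $a=1-\frac1{8J}$, where the integer $J$ satisfies
$$J\ge N/\kappa^2,\qquad 256\,J\,e^{-2\kappa(\ell-1)}\le\kappa^2.\tag{6}$$
Let $\bar x_1=e_1$ and $\bar x_{s+1}=A(d(s))\bar x_s$. At each of the $J$ times $s=(j+1)N+\ell$ with $J<j\le2J$, we have $d(s)=0$ and
$$|E\bar x_s|\ge\gamma:=\kappa^2/40 .$$

At these times the radius in (2) is open and the schedule uses none of it. The adversary spends it on a rare, large jump, and then restarts the schedule to trap the new impulse. A mixture produces a large enough jump with probability polynomial in $\kappa$. A Gaussian law does so with probability only $\exp(-\Theta(\kappa^{-6}))$. This difference is the source of Theorem 4.

## VI. Consequences for the DR-LQG problem

Now add an input $Bu_t$ to (1) and, as in [1], let the radius depend on it through $z_t=(Ex_t,E_2u_t)$.

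**Corollary 8.** Take $A,D,E$ from Theorem 4.i. Let $B$ and the measurement equation be arbitrary, let the state weights be $Q,Q_T\succ0$, and set
$$\kappa=20\sqrt2\,(\log N)/N,\qquad E_2=\sqrt2\,\kappa^{-1}D^{-1}B .$$
Against the class KL, the optimal worst-case cost over all causal policies grows exponentially in $T$. Against the class G it is $O(T)$, even if $\kappa$ is multiplied by $cn/\log^{3/2}n$.

**Remark 1 (Deterministic multipliers).** The schemes of [1] and [9] attach a deterministic multiplier $\tau_t\ge0$ to (2). The supremum of the resulting Lagrangian is at least the cost of every AV adversary. Take the system of Theorem 4.iii, with no input, $Q=Q_T=I$ and $6/N<\kappa<1$. The worst-case cost over the class KL is $O(T)$. By Proposition 2, the dual bound is exponential in $T$ for every choice of multipliers. Hence the equality of the two, stated in Theorem 3.1 of the arXiv version of [9], cannot hold for general state-dependent radii. The dual remains a valid upper bound.

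## VII. Conclusions

Restricting an endogenous KL ball to Gaussian laws can overstate the stability margin by a factor of order $n$, up to logarithms. A margin computed for Gaussian laws is therefore not a distributional guarantee for the whole ball. Deterministic multipliers give a safe margin, but can understate it by a factor of order $n$.

Our examples are lightly damped and diverge slowly, so they describe the worst case and not typical plants. The logarithmic factors in Theorem 4.i and the best exponent in Theorem 4.ii remain open.

## Appendix A: Proofs of Section IV-A

Throughout, $\nu_t$ are independent $\mathcal N(0,I)$ vectors. For an AV adversary, Lemma 1 shows inductively that all second moments are finite, and that
$$\|\xi\|_T\le\kappa\theta^{-1/2}\|z\|_T+O(\sqrt T)\qquad(0<\theta<1).\tag{7}$$
Since $A$ is Schur stable, stability follows as soon as $\|z\|_T=O(\sqrt T)$.

### Proof of Proposition 2

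If $\kappa\|G\|_\infty<1$, combine $\|z\|_T\le\|G\|_\infty\|\xi\|_T+O(1)$ with (7) for $\theta$ close to 1.

If $\kappa\|G\|_\infty>1$, choose $|\zeta|>1$ and a unit vector $v\in\mathbb C^n$ with $\kappa|G(\zeta)v|\ge1$. Put $\bar x=(\zeta I-A)^{-1}Dv$. After one nominal step, $x_1$ is a nondegenerate Gaussian. For small $\alpha>0$ we can therefore write $x_1=\alpha\,{\rm Re}(\chi\bar x)+x'$, where $\chi$ is a standard complex Gaussian independent of $x'$.

Include $\chi$ in $\mathcal F_1$ and play $\xi_t=\alpha\,{\rm Re}(\chi\zeta^{t-1}v)+\nu_t$. Then $x_t$ equals $\alpha\,{\rm Re}(\chi\zeta^{t-1}\bar x)$ plus an independent term, so
$$\kappa^2\,\mathbb E|z_t|^2\ge\tfrac12\alpha^2|\zeta|^{2t-2}=2\,\mathbb E R(\mathbb P_t).$$
This adversary is admissible, and the growth is exponential. ∎

### Proof of Proposition 3

Let $\lambda=\lambda_{\max}(D^\top PD)$ and $V_t=\mathbb E\,x_t^\top Px_t$. For centered laws,
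$$V_{t+1}-V_t=-\mathbb E|z_t|^2+\mathbb E\,\xi_t^\top D^\top PD\,\xi_t .$$
Summing gives $\|z\|_T^2\le V_0+\lambda\|\xi\|_T^2$. Together with (7), this proves stability when $\kappa^2\lambda<1$.

If $\kappa^2\lambda\ge1$, play $\xi_t=\kappa|z_t|g_tv+\nu_t$, where $v$ is a unit top eigenvector of $D^\top PD$ and the $g_t$ are independent standard normals. This conditional law is a centered Gaussian and satisfies (2) by Lemma 1.ii. It gives $V_{t+1}-V_t\ge{\rm Tr}(D^\top PD)>0$, so the system is not stable. ∎

## Appendix B: Proofs of Section V

### Proof of Lemma 6

Let $\kappa\le1$. Lemma 1 with $\theta=\frac12$ gives
$$\mathbb E[|\xi_t|^2\mid\mathcal F_t]\le2\kappa^2z_t^2+C_0,\qquad C_0=4\rho+2n\log2.\tag{8}$$

Suppose the first noise coordinate is split as $\xi_t^1=d_tz_t+\mu_t+o_t$, where $|d_t|\le1$ and $\mu_t$ is a martingale difference. The sequence $d_t$ need not be predictable. Write $x=x'+x''$, where $x''_{t+1}=Ax''_t+e_1\mu_t$ and $x_0''=0$. By orthogonality and (5),
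$$\|Ex''\|_T^2\le\sum_{k\ge0}(EA^ke_1)^2\,\|\mu\|_T^2\le2h\Gamma\|\mu\|_T^2 .$$
The other part satisfies
$$x'_{t+1}=A(d_t)x'_t+e_1(d_tEx_t''+o_t)+r_t,\qquad|r_t|\le\varepsilon|\xi_t|.$$
Apply (5) and Young's convolution inequality along each sample path, using $|Ex|\le2h\max_i|x^i|$. This gives
$$\|Ex'\|_T\le\Gamma\big(\|Ex''\|_T+\|o\|_T+\varepsilon\|\xi\|_T\big)+O(1).$$
Since $\Gamma\varepsilon\le\frac18$, (8) yields
$$\tfrac34\|z\|_T\le(1+\Gamma)\sqrt{2h\Gamma}\,\|\mu\|_T+\Gamma\|o\|_T+O(\sqrt T).\tag{9}$$
In each case we choose the splitting so that the right side is at most $\frac12\|z\|_T+O(\sqrt T)$.

*i.* Let $d_t$ be the first entry of $\Delta_t$, and let $\mu_t=0$. Then $o_t$ is standard normal.

*ii.* Let $k=\lceil\log_2(2+2\Gamma)\rceil$ and $\kappa^2=1/(24k)$. Let $\mu_t=0$, and let $d_tz_t$ be the projection of $\xi_t^1$ onto $[-|z_t|,|z_t|]$.

If $\kappa^2z_t^2\le C_0$, then $\mathbb E[o_t^2\mid\mathcal F_t]\le3C_0$ by (8). Otherwise $\xi^1_t$ is conditionally Gaussian with second moment at most $3\kappa^2z_t^2$. Any Gaussian variable satisfies $\mathbb EX^{2k}\le(2k\,\mathbb EX^2)^k$, and $o_t^2\le(\xi_t^1)^{2k}/z_t^{2k-2}$. Hence
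$$\mathbb E[o_t^2\mid\mathcal F_t]\le(6k\kappa^2)^kz_t^2=4^{-k}z_t^2\le\frac{z_t^2}{(2+2\Gamma)^2}.$$

*iii.* Let $m_t=\mathbb E[\xi^1_t\mid\mathcal F_t]$ and $\mu_t=\xi_t^1-m_t$. Let $d_tz_t$ be the projection of $m_t$ onto $[-|z_t|,|z_t|]$. Lemma 1 gives $m_t^2\le z_t^2+2\rho$, so $|o_t|\le\sqrt{2\rho}$. By (8), $\|\mu\|_T\le\sqrt2\|z\|_T+O(\sqrt T)$. Finally, $2(1+\Gamma)\sqrt{h\Gamma}\le\frac12$ by assumption. ∎

### Proof of Lemma 7

Write $\bar x_s=(y_{s-1},\dots,y_{s-n})$. Then $y_0=1$, $y_s=0$ for $s<0$, and for $s\ge1$,
$$y_s=a\Big[\tfrac{1+d(s)}4\,y_{s-N+1}+\tfrac12\,y_{s-N}+\tfrac{1-d(s)}4\,y_{s-N-1}\Big].$$
Let $X$ be the Markov chain on $\mathbb Z$ that moves from $i$ to $i\pm1$ with probability $(1\pm d(i))/4$, and stays put otherwise. Since $N$ is a period of $d$, unrolling the recursion gives
$$y_{jN+i}=\sum_{k\ge0}a^k\,\mathbb P_i\big(X_k=(k-j)N\big).$$
These events are disjoint, because the time index $(j-k)N+X_k$ decreases by at least $N-1$ per step. For $i=\ell\pm1$, only $k\le2j\le4J$ contributes.

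*Trapping.* Put $r=(1+\kappa)/(1-\kappa)\ge e^{2\kappa}$. Started at 0 and until it reaches $\pm\ell$, the chain $X$ agrees with the chain $Y$ defined by $d(i)=-\kappa\,{\rm sign}(i)$. The chain $Y$ is reversible, with stationary law
$$\pi(0)=\frac{\kappa}{1+\kappa},\qquad\pi(\pm i)=\frac{\pi(0)\,r^{1-i}}{1+\kappa}\quad(i\ge1).$$
Its holding probability is $\frac12$, so its kernel is positive semidefinite. Therefore $\mathbb P_0(Y_k=0)\ge\pi(0)\ge\kappa/2$ for all $k$.

Stationarity also gives $\mathbb P_0(Y_k=i)\le\pi(i)/\pi(0)$. The probability $\eta$ of reaching $\pm\ell$ from 0 within $4J$ steps thus satisfies
$$\eta\le8Je^{-2\kappa(\ell-1)}\le\kappa^2/32 .$$

*The terms $k\ne j$.* To reach a nonzero multiple of $N$ from $\ell+1$, the chain must visit $0$ or $2\ell$ and then move a distance $\ell$ from that point. These terms therefore contribute at most $\eta$ to $y_{jN+\ell+1}$. Their contribution to $y_{jN+\ell-1}$ is nonnegative.

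*The term $k=j$.* The chain is symmetric about $\ell$. By reflection,
$$\mathbb P_{\ell-1}(X_j=0)-\mathbb P_{\ell+1}(X_j=0)=\mathbb P_{\ell-1}(X_j=0,\ X_0,\dots,X_j\ne\ell).$$
By the gambler's ruin formula, the chain started at $\ell-1$ reaches 0 before $\ell$ with probability at least $1-1/r\ge\kappa$. Its drift on $(0,\ell)$ is $-\kappa/2$, so the mean exit time is at most $2\ell/\kappa$. By Markov's inequality and (6), the exit time exceeds $J$ with probability at most $\kappa/2$. The displayed probability is thus at least $\frac\kappa2(\frac\kappa2-\eta)$.

Since $a^j\ge\frac34$, we obtain
$$y_{jN+\ell-1}-y_{jN+\ell+1}\ge\tfrac34\cdot\tfrac\kappa2\big(\tfrac\kappa2-\eta\big)-\eta\ge\kappa^2/7 .$$
At $s=(j+1)N+\ell$, the quantity $|E\bar x_s|$ is $a/4\ge3/16$ times this difference, which exceeds $\kappa^2/40$. ∎

## Appendix C: Proofs of Theorem 4 and Corollary 8

For parts i and ii we use system (4) with the parameters of Lemma 7. The adversary plays $\xi_t=e_1\delta_tz_t+\nu_t$, where the process $\delta$ is independent of $(x_0,\nu)$. Thus
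$$x_{t+1}=A(\delta_t)x_t+D\nu_t .$$
The $\sigma$-algebra $\mathcal F_t$ contains $x_0$ and all draws made before time $t$.

The process $\delta$ runs in independent cycles, starting from $T_0=0$ and $\delta_0=0$. At time $T_i+s$ with $s\ge1$, it equals $d(s)$, unless $s$ is one of the $J$ times in Lemma 7. At those times it makes an *attempt*: $\delta$ is drawn afresh from a centered law of variance $\kappa^2$. The cycle ends at the first successful attempt, or else at the last attempt. The time of that attempt is $T_{i+1}$.

In all cases $\mathbb E[\delta_t^2\mid\mathcal F_t]\le\kappa^2$, so (2) holds by Lemma 1.ii. Each cycle has length at most $L=(2J+2)N$. Define $\gamma_i=E\bar x_{T_{i+1}-T_i}$, so that $|\gamma_i|\ge\gamma$ by Lemma 7.

### Proof of Theorem 4.i

Take $\kappa=20(\log N)/N$, $J=N^7$ and $p=N^{-6}$. Then $e^{-2\kappa\ell}=N^{-10}$, so (6) holds for large $N$. Since $\Gamma=4nN^7$, Lemma 6.ii gives $\kappa_{\rm G}\ge c/\sqrt{\log n}$.

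Each of the first $J-1$ attempts succeeds with probability $p$. On success $\delta\sim\mathcal N(0,\kappa^2/p)$, and on failure $\delta=0$. At the last attempt $\delta\sim\mathcal N(0,\kappa^2)$. Every conditional law of $\xi_t$ is then a mixture of at most two Gaussians.

Condition on the success indicators. This fixes the times $T_i$, and the variables $\delta_{T_i}$, $i\ge1$, are independent Gaussians with standard deviations $\sigma_i\in\{\kappa/\sqrt p,\ \kappa\}$. Strictly between restarts, $\delta$ follows the schedule exactly. Hence
$$z_{T_{i+1}}=\alpha_i+\gamma_i\,z_{T_i}\,\delta_{T_i},$$
where $\alpha_i$ and $z_{T_i}$ do not depend on $\delta_{T_i}$.

For a standard normal $g$ and any $\alpha$, we have $\mathbb E|\alpha+\sigma g|^{-1/2}\le\mathbb E|\sigma g|^{-1/2}\le2\sigma^{-1/2}$. Applied to the noise $\nu_{T_1-1}$, this bounds the conditional mean of $|z_{T_1}|^{-1/2}$ by $2|ED|^{-1/2}$. Apply it next to $\delta_{T_1},\dots,\delta_{T_i}$, and average over the independent cycles:
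$$\mathbb E|z_{T_{i+1}}|^{-1/2}\le2|ED|^{-1/2}\beta^i,\qquad\beta=2(\gamma\kappa)^{-1/2}\big[p^{1/4}+(1-p)^{J-1}\big].$$
Here $\gamma\kappa=\kappa^3/40$ and $p^{1/4}=N^{-3/2}$, so $\beta\le C(\log N)^{-3/2}\le\frac12$ for large $N$.

Markov's inequality gives $\mathbb P(|z_{T_i}|\le2^i)=O(2^{-i/2})$. By the Borel–Cantelli lemma, almost surely $|z_{T_i}|>2^i$ for all large $i$. Since $T_i\le iL$, the upper growth exponent of $|x_t|$ is at least $(\log2)/L$. The same probability bound shows that $\|x\|_T$ grows exponentially. ∎

### Proof of Theorem 4.ii

Take $\kappa=4N^{-1/7}$ and $J=\lceil\exp(6400\kappa^{-6})\rceil$. Since $2\kappa\ell=8192\kappa^{-6}$, condition (6) holds for large $N$. Lemma 6.i gives $\kappa_{\rm LFT}\ge1$.

At every attempt draw $\delta\sim\mathcal N(0,\kappa^2)$, and declare success if $|\delta|\ge2/\gamma$. All conditional laws of $\xi_t$ are Gaussian. The success probability is
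$$\mathbb P(|g|\ge80\kappa^{-3})\ge\exp(-6400\kappa^{-6})\ge1/J .$$
So a cycle ends in success with probability at least $\frac12$, and $\gamma^2\,\mathbb E\delta_{T_k}^2\ge2$ for $k\ge1$.

Condition on $x_0$, $\nu$ and the moduli of all attempts. This fixes the times $T_k$, and the signs of the attempts are independent and uniform. The variable $z_{T_{i+1}}$ is a multi-affine polynomial in these signs. The monomial formed by exactly the signs at $T_1,\dots,T_i$ has coefficient
$$z^\circ\prod_{k=1}^i\gamma_k|\delta_{T_k}|,$$
where $z^\circ$ is the value of $z_{T_1}$ with all earlier attempts set to zero. Given $\delta$, the variance of $z^\circ$ is at least $|ED|^2$.

Distinct monomials are orthogonal and the cycles are independent, so $\mathbb Ez_{T_{i+1}}^2\ge|ED|^2\,2^i$. Since $T_{i+1}\le(i+1)L$, the system is not stable. ∎

### Proof of Theorem 4.iii

Choose $a=1-h/N^2$, so that $\Gamma=2nN^2$, and choose $h=\frac1{16}(1+\Gamma)^{-3}$. Lemma 6.iii gives $\kappa_{\rm KL}\ge1$. At the frequency $\omega=2\pi/N$,
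$$|G(e^{i\omega})e_1|=\frac{2ah\sin\omega}{1-a+2ah(1-\cos\omega)}\ge\frac{2a\sin\omega}{N^{-2}+\omega^2}\ge\frac N6 .$$
Proposition 2 concludes the proof. ∎

### Proof of Corollary 8

Add $-D^{-1}Bu_t$ to the noise $\xi_t$ used in Theorem 4.i. That adversary has gain $\kappa/\sqrt2$. By Lemma 1.ii,
$$R(\mathbb P_t)\le\tfrac12\kappa^2(Ex_t)^2+|D^{-1}Bu_t|^2=\tfrac12\kappa^2|z_t|^2 .$$
The input is cancelled, so $\|x\|_T$ grows exponentially under every policy. Against the class G, the policy $u\equiv0$ has cost $O(T)$ at every gain below $\kappa_{\rm G}$. ∎

## Appendix D: Proof of Proposition 5

Suppose (1) is stable against the class LFT at some gain, and rescale $E$ so that this gain is 1. We must show that $\|G\|_\infty\le Cn$.

At a peak frequency, the real or the imaginary part of $G$ has norm at least $\|G\|_\infty/2$. So there are real unit vectors $b_1,b_2$ and a number $r_0<1$ such that
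$$f(s)=\sum_{k\ge1}f_ks^k,\qquad f_k=r_0^k\,b_2^\top EA^{k-1}Db_1,$$
satisfies $K:=\max_{|s|=1}|f(s)|\ge\|G\|_\infty/3$. The function $f$ is rational of degree at most $n$ and analytic on the closed unit disc. For $0<r\le1$, put $(F_ru)_t=\sum_kf_kr^ku_{t-k}$. Stability implies:

**(P)** No bounded real sequence $(u_t)_{t\in\mathbb Z}$ satisfies $|u_t|\le|(F_ru)_t|$ for all $t$, unless $(F_ru)_t\to0$ as $t\to\infty$.

Otherwise the input $(r_0r)^{-t}u_tb_1$ would be generated by deterministic gains $\Delta_t=\delta_tb_1b_2^\top$ with $|\delta_t|\le1$. The corresponding transition matrices from time 1 would grow exponentially along a subsequence. So would $\mathbb E|x_t|^2$, because the covariance of $x_1$ is positive definite.

*Step 1: values of $f$ on a grid.* We use the determinant argument behind the sign-real spectral radius [12]. On $q$-periodic sequences, $F_r$ is a circulant matrix $H$ with eigenvalues $f(s_j)$, where $s_j=re^{2\pi ij/q}$.

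By (P), $\det(I-\Delta H)$ never vanishes for diagonal $\Delta$ with entries in $[-1,1]$, so it is positive. As a function on $\{\pm1\}^q$ it has mean 1, and its Fourier coefficients are the principal minors of $H$, up to sign. These minors therefore have modulus at most 1, and $|\det(I-\lambda H)|\le(1+|\lambda|)^q$ for complex $\lambda$.

Jensen's formula on $|\lambda|=1/L$ gives $\sum_j\log^+(|f(s_j)|/L)\le q/L$ for every $L>0$. At most $q/L$ of the values $|f(s_j)|$ thus exceed $eL$, and so $\sum_j|f(s_j)|^{1/3}\le Cq$.

Applying (P) to sinusoids shows that $f$ avoids $[1,\infty)$ on the closed disc. Hence $\psi=(1-f)^{1/3}$ is analytic with $|\psi|\le2\,{\rm Re}\,\psi$. For the Poisson measure $P_s$ at $s$, this gives $\int|\psi|\,dP_s\le2|\psi(s)|$. For $L\ge2$ and $\Omega=\{\varphi:|f(e^{i\varphi})|>L\}$, we conclude that
$$\sum_jP_{s_j}(\Omega)\le CqL^{-1/3}.\tag{10}$$

*Step 2: few harmonics are large.* Fix $\omega$ with $\omega/2\pi$ irrational and $|f(e^{i\omega})|\ge K/2$. We claim that for integers $M\ge1$,
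$$\#\{|k|\le M:\ k\omega\in\Omega\}\le C(n+ML^{-1/3}).\tag{11}$$
By symmetry it suffices to count $1\le k\le M$.

Dirichlet's theorem gives coprime $p,q$ with $q\le M$ such that $\theta=\omega-2\pi p/q$ satisfies $0<|\theta|\le2\pi/(qM)$. Let $I_k$ be the arc from $k\omega$ to $k\omega+q\theta$. The arcs in one residue class of $k$ modulo $q$ are consecutive, and they lie within distance $\beta=2M|\theta|\le4\pi/q$ of the grid point $2\pi kp/q$. Different classes have different grid points, so the arcs have bounded overlap.

The set $\Omega$ has at most $2n$ boundary points. Hence all but $Cn$ of the counted $k$ satisfy $I_k\subset\Omega$. For $r=1/(1+\beta)$, the density of $P_{s_j}$ is at least $c/\beta$ within distance $\beta$ of $2\pi j/q$. By (10), the arcs contained in $\Omega$ have total length at most $C\beta qL^{-1/3}$. Dividing by $q|\theta|$ proves (11).

*Step 3: a sequence violating (P).* For an integer $m\ge n+1$, define
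$$v(k)=(1+|k|/m)^3,\qquad S=\{k\in\mathbb Z:\ |f(e^{ik\omega})|>Lv(k)\}.$$
Consider $m$ consecutive integers whose largest modulus is $M$. On them, $v\ge\max(1,M/m)^3$. By (11) with the threshold $L\max(1,M/m)^3$, at most $C(n+mL^{-1/3})$ of them lie in $S$.

Work with real $2\pi$-periodic functions and the submultiplicative norm $\|u\|_v=\sum_k|\hat u(k)|v(k)$. Let $\Pi$ be the projection onto the frequencies in $S$. Let $\chi$ be a smooth cutoff that equals 1 within distance $1/m$ of $\pi\mathbb Z$ and satisfies $|\hat\chi(k)|\le Cm^{-1}(1+|k|/m)^{-5}$. Then $\|\chi\|_v\le C$, and the density bound on $S$ gives
$$\|\Pi(\chi u)\|_v\le\|u\|_v\,\sup_{k'}\sum_{k\in S}|\hat\chi(k-k')|\,v(k-k')\le C\Big(\frac nm+L^{-1/3}\Big)\|u\|_v .$$
Fix $L$ and $m/n$ as absolute constants large enough to make the last factor at most $\frac12$.

Let $F$ multiply the $k$-th Fourier coefficient by $f(e^{-ik\omega})$. Choose a sinusoid $u_0$ of amplitude 1 with $Fu_0=|f(e^{i\omega})|\sin\varphi$. By contraction, the equation $u_1=u_0+\Pi(\chi u_1)$ has a solution with $\|u_1\|_v\le C$. Define
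$$u=(1-\chi)u_1=u_0-(I-\Pi)(\chi u_1).$$

The first expression shows that $|u|\le C$, and that $u$ vanishes within distance $1/m$ of $\pi\mathbb Z$. The second shows that $|Fu-Fu_0|\le L\|\chi u_1\|_v\le CL$. At distance more than $1/m$ from $\pi\mathbb Z$, we therefore have $|Fu|\ge K/(4m)-CL$.

If $K/m$ exceeded a suitable absolute constant, then $|u|\le|Fu|$ would hold everywhere, with $Fu$ continuous and not identically zero. The sequence $u_t=u(\omega t)$ would then violate (P) with $r=1$. Hence $K\le Cm\le Cn$. ∎
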